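\documentclass[10pt]{article}
\usepackage[a4paper,left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[sc]{titlesec}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}_{\textnormal{LD}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hpp}[1]{\mathbb{H}^{#1}_{++}}
\newcommand{\Wr}{\mathcal{W}_r}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
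\DeclareMathOperator{\range}{range}

\title{Near-Optimal Bregman Log Determinant Truncations\\ from Few Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $QQ^*$ be an approximate factorisation of a Hermitian positive definite $n\times n$ matrix $S$. Bock and Andersen proved that its best rank $r$ correction, measured by the Bregman log determinant divergence, is a truncation of the full eigendecomposition of $A=Q^{-1}SQ^{-*}$. We show that the truncation can instead be carried out on a small random block Krylov space. Suppose that $\lambda_{\min}(A)\ge 1/\kappa$, $\kappa\ge2$ and $0<\eps\le1$. In exact arithmetic, $O(r\eps^{-1}\log\kappa)$ products with $A$ then give a correction of rank at most $r$ whose expected divergence is at most $1+\eps$ times the minimum. The bound does not involve the dimension, the largest eigenvalue or any spectral gap. For $\kappa\ge\eps^{-3}$ we prove that the worst-case cost, over all algorithms that access $A$ only through products and succeed with probability $2/3$, is $\Theta(\min\{n,r\eps^{-1}\log\kappa\})$. For smaller $\kappa$ we determine it up to a factor $O(\log(2/\eps))$. If the arguments of the divergence are swapped, then $\Omega(\min\{n,r\sqrt\kappa\})$ products are needed.
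\end{abstract}

{\small\textbf{\textit{Keywords---}} preconditioner, low-rank approximation, Bregman log determinant divergence, block Krylov method, matrix-vector complexity.}

\section{Introduction}

Consider the solution by the preconditioned conjugate gradient (PCG) method of
\[
Sx=b,\qquad S\in\Hpp{n}.
\]
Here $\mathbb H^n$ is the space of Hermitian matrices of order $n$ over $\F=\mathbb R$ or $\mathbb C$, and $\Hpp{n}$ consists of the positive definite ones. We are given an invertible matrix $Q$ with $QQ^*\approx S$, such as an incomplete Cholesky factor, and we write
\[
A=Q^{-1}SQ^{-*}=I+\tilde E .
\]
For $1\le r<n$, Bock and Andersen \cite{BA} improve on $QQ^*$ by means of the preconditioners
\[
P=Q(I+W)Q^*,\qquad W\in\Wr:=\{W\in\mathbb H^n:\ I+W\succ0,\ \rank W\le r\},
\]
and they select $W$ using the following quantity.

\begin{definition}
For $X,Y\in\Hpp{n}$, the Bregman log determinant divergence is
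\[
\D(X,Y)=\tr(XY^{-1})-\log\det(XY^{-1})-n .
\]
We write $f(x)=x-1-\log x$, so that $\D(X,I)=\tr f(X)$.
\end{definition}

The function $f$ is convex and non-negative, and vanishes only at $1$. A congruence gives $\D(S,P)=\D(A,I+W)$, so the task is to attain
\begin{equation}\label{eq:problem}
\Delta:=\min_{W\in\Wr}\D(A,I+W).
\end{equation}
The main theorem of \cite{BA} solves this problem. A minimiser is obtained from $\tilde E=A-I$ by retaining the $r$ eigenvectors of $A$ whose eigenvalues give the largest values of $f$. This is called the \emph{Bregman log determinant (BLD) truncation}.

The theorem presupposes an eigendecomposition of $A$. For large problems, \cite{BA} offers a heuristic without an error bound. The user divides the rank between the two ends of the spectrum, and an eigensolver is run on each end. The lower end is the obstacle, since $f$ is unbounded near zero and small eigenvalues must therefore be located on a relative scale. If $\lambda_{\min}(A)=1/\kappa$, the usual Chebyshev estimates ask for at least of the order of $\sqrt\kappa$ iterations to do this.\\

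Our contribution is a version of the theorem of \cite{BA} that needs no eigenpair of $A$, together with a proof that its cost is essentially the least possible. Let $A\succeq\kappa^{-1}I$, $\kappa\ge2$ and $0<\eps\le1$, and assume exact arithmetic.
\begin{enumerate}
\item On any subspace of dimension at least $r$, the best correction is the BLD truncation of the compressed matrix (Theorem~\ref{thm:subspace}). For the whole space this is the theorem of \cite{BA}.
\item The whole space can be replaced by a random block Krylov space of dimension
\[
O\Big(r\min\Big\{\frac{\log\kappa}{\eps},\ \Big(\frac\kappa\eps\Big)^{1/3}\log\frac\kappa\eps\Big\}\Big),
\]
and the resulting $W\in\Wr$ satisfies $\E\,\D(A,I+W)\le(1+\eps)\Delta$ (Theorem~\ref{thm:upper}). This is our main result. The rank is not increased, and nothing further is assumed about the spectrum.
\item Any algorithm that sees $A$ only through products, and reaches $(1+\eps)\Delta$ with probability $2/3$, needs $\Omega(\min\{n,r\Psi\})$ products in the worst case (Theorem~\ref{thm:lower}), where
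\begin{equation}\label{eq:Psi}
\Psi=\frac1\eps\log\big(1+(\kappa\eps^2)^{1/3}\big).
\end{equation}
The two bounds agree up to a constant if $\kappa\ge\eps^{-3}$, and up to $O(\log(2/\eps))$ otherwise.
\item For the reverse divergence $\D(P,S)$, the same task needs $\Omega(\min\{n,r\sqrt\kappa\})$ products (Theorem~\ref{thm:reverse}). The two truncations of \cite{BA} behave alike in the experiments there, but for large $n$ their worst-case costs differ exponentially in $\log\kappa$.
\end{enumerate}

Section~\ref{sec:problem} treats the approximation problem on a subspace. Section~\ref{sec:block} bounds the determinant of a block residual in terms of the divergence, which is the origin of the factor $\log\kappa$. The preconditioner is analysed in Section~\ref{sec:precond} and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:summary} lists what remains open.

\subsection{Related work}

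Low-rank corrections of approximate factorisations were proposed in \cite{HM}. Problem \eqref{eq:problem} was studied for semi-definite $\tilde E$ in \cite{BA0} before the general case was settled in \cite{BA}. Optimal semi-definite updates for whole families of divergences are known from Bayesian inverse problems \cite{Spantini,CL}, and Wang \cite{Wang} reduces a wide class of invariant nearness problems to problems about eigenvalues. The divergence is tied to PCG through Kaporin's condition number \cite{Kaporin}; see \cite{BA2}, where a rescaled BLD truncation is shown to minimise that number, and \cite{KW}. These optimality results describe exact minimisers. We know of no earlier relative-error guarantee for \eqref{eq:problem} from few products when $\tilde E$ is indefinite, and of no earlier lower bound.\\

For low-rank approximation in norm, gap-free guarantees for randomised block Krylov methods go back to \cite{MM}. Bakshi, Clarkson and Woodruff \cite{BCW} obtained the rate $\eps^{-1/3}$ in the Frobenius norm by distinguishing between a heavy and a light spectral tail. We borrow this idea for the bound involving $(\kappa/\eps)^{1/3}$. Such results control absolute errors in the eigenvalues and do not yield a cost logarithmic in $\kappa$. Choosing combinations of the starting vectors that annihilate selected eigenvectors is a standard device \cite{Saad,Tropp}.

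Proposition~\ref{prop:block} is a block form of Kaporin's superlinear convergence estimate \cite{Kaporin}, and its proof resembles the sum rules for Jacobi matrices \cite{KS}. A determinantal potential was also used in \cite{DH} to charge slow iterations to improvements of a preconditioner. Other analyses of block conjugate gradients include the a posteriori bounds of \cite{SST} and the comparison with Nystr\"om preconditioning in \cite{CHLZ}.\\

The lower bounds use the Wishart method of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}. Zhang et al.\ \cite{Zhang} obtained rank-dependent lower bounds for approximation in norm by bounding the overlap of the queries with the null space of a rectangular Wishart matrix; see also \cite{Wu}. Lemma~\ref{lem:wishart} is an estimate of this kind, and we prove it only to keep the paper self-contained. For comparison, solving a positive definite system of condition number $\kappa$ to a fixed small accuracy takes $\Omega(\sqrt\kappa)$ products in the worst case \cite{DEM}.

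\section{Approximation problem on a subspace}\label{sec:problem}

Let $(\lambda_j,v_j)$, $j=1,\dots,n$, be orthonormal eigenpairs of $A$. For a positive definite matrix $T$ of order at least $r$, let $\Phi_r(T)$ be the sum of the $r$ largest eigenvalues of $f(T)$.

\begin{definition}[Compressed BLD truncation]\label{def:trunc}
Let $\U\subseteq\F^n$ have dimension $d\ge r$, let the columns of $U$ be an orthonormal basis of $\U$, and put $T=U^*AU$. Let $(\theta_j,z_j)$, $j=1,\dots,d$, be the Ritz pairs, so that the $(\theta_j,U^*z_j)$ are orthonormal eigenpairs of $T$ and $z_j\in\U$. We set
\[
W_\U=\sum_j(\theta_j-1)z_jz_j^*,
\]
where $j$ runs over $r$ indices at which $f(\theta_j)$ is largest.
\end{definition}

The Ritz values are positive, so $W_\U\in\Wr$. The following example shows where a cost logarithmic in $\kappa$ may come from.

\begin{example}
Suppose $\kappa^{-1}I\preceq A\preceq I$. The BLD truncation removes $r$ terms from $\tr f(A)$, each of size at most $\log\kappa$. If $\Delta\ge r\eps^{-1}\log\kappa$, then $W=0$ is already within a factor $1+\eps$ of the minimum. Otherwise, since $f(1/2)>1/6$, fewer than $6r\eps^{-1}\log\kappa$ of the remaining eigenvalues lie below $1/2$. Thus either there is little to gain, or there are few outliers. To exploit this, a block method must dispose of about $r$ outliers per step, however they are clustered.
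\end{example}

\begin{theorem}\label{thm:subspace}
$W_\U$ minimises $\D(A,I+W)$ over all $W\in\Wr$ with $\range W\subseteq\U$. Moreover, $\Delta=\tr f(A)-\Phi_r(A)$ and
\begin{equation}\label{eq:excess}
\D(A,I+W_\U)-\Delta=\Phi_r(A)-\Phi_r(T).
\end{equation}
\end{theorem}

\begin{proof}
For any such $W$ we can write $I+W=I-VV^*+VMV^*$, where $M\in\Hpp{r}$ and $V$ has $r$ orthonormal columns in $\U$. The inverse of this matrix is $I-VV^*+VM^{-1}V^*$ and its determinant is $\det M$. Substitution gives the Pythagorean identity
\begin{equation}\label{eq:pyth}
\D(A,I+W)=\tr f(A)-\tr f(V^*AV)+\D(V^*AV,M).
\end{equation}
The last term is non-negative. Applying Jensen's inequality to each Ritz vector of $\range V$ gives
\[
\tr f(V^*AV)\le\sum_{j=1}^d\|V^*z_j\|^2f(\theta_j)\le\Phi_r(T),
\]
because the weights $\|V^*z_j\|^2$ lie in $[0,1]$ and sum to $r$. Hence $\D(A,I+W)\ge\tr f(A)-\Phi_r(T)$, with equality for $W=W_\U$. The choice $\U=\F^n$ gives the formula for $\Delta$, and \eqref{eq:excess} follows.
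\end{proof}

The same use of Jensen's inequality, with $f\ge0$, shows that every compression satisfies
\begin{equation}\label{eq:compress}
\tr f(U^*AU)\le\tr f(A).
\end{equation}

\subsection{Comparing Ritz values with eigenvalues}

Fix a set $\I$ of $r$ indices at which $f(\lambda_i)$ is largest. Then $\Delta=\sum_{j\notin\I}f(\lambda_j)$. The next lemma splits the right-hand side of \eqref{eq:excess} into one problem for each $i\in\I$. It lets us move $\lambda_i$ to a point $\mu_i$ closer to $1$ and ignore the eigenvalues passed on the way, which is why no gap is needed. We write $[x]_+=\max\{x,0\}$.

\begin{lemma}\label{lem:ritz}
Let $\dim\U\ge r$. For each $i\in\I$, let $\mu_i$ lie in the closed interval between $\lambda_i$ and $1$. Whenever $\mu_i\neq1$, let $y_i\in\U$ satisfy $v_i^*y_i=1$ and $v_{i'}^*y_i=0$ for $i'\in\I\setminus\{i\}$. Then
\[
\Phi_r(T)\ge\sum_{i\in\I,\ \mu_i\ne1}\Big(f(\mu_i)-\sum_{j\notin\I}\big[f'(\mu_i)(\mu_i-\lambda_j)\big]_+|v_j^*y_i|^2\Big).
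\]
\end{lemma}

\begin{proof}
Order the Ritz values as $\theta_1\le\dots\le\theta_d$. Relabel so that the indices with $\mu_i<1$ are $1,\dots,r^\ominus$, with $\mu_1\le\dots\le\mu_{r^\ominus}$. For these indices put $e_i=\sum_{j\notin\I}[\lambda_j-\mu_i]_+|v_j^*y_i|^2$. We claim that
\begin{equation}\label{eq:partial}
\sum_{i\le l}\theta_i\le\sum_{i\le l}(\mu_i+e_i),\qquad l=1,\dots,r^\ominus.
\end{equation}
Let $Y_l=[y_1,\dots,y_l]$ and let $\Pi_l$ be the orthogonal projector onto its range. The conditions on the $y_i$ give $Y_l^*Y_l\succeq I$, so $\Pi_l$ has rank $l$ and $\Pi_l\preceq Y_lY_l^*$.

For $s>0$, let $F_s$ be the spectral projector of $A$ for $(s,\infty)$, and let $l_s$ be the number of $i\le l$ with $\mu_i\le s$. For $i\le l_s$ we have $\lambda_i\le s$, and so $F_sv_i=0$. Writing $\Pi_l=(\Pi_l-\Pi_{l_s})+\Pi_{l_s}$, with $\Pi_0=0$, we get
\[
\tr(\Pi_lF_s)\le l-l_s+\sum_{i\le l_s}\|F_sy_i\|^2=l-l_s+\sum_{i\le l}\ \sum_{j\notin\I:\ \mu_i\le s<\lambda_j}|v_j^*y_i|^2 .
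\]
Since $A=\int_0^\infty F_s\,ds$, integration yields $\tr(\Pi_lA)\le\sum_{i\le l}(\mu_i+e_i)$. Ky Fan's principle gives $\sum_{i\le l}\theta_i\le\tr(\Pi_lA)$, and \eqref{eq:partial} follows.

The numbers $\phi_i=-f'(\mu_i)$ are positive and non-increasing in $i$. By convexity, and by summation by parts in \eqref{eq:partial},
\[
\sum_{i\le r^\ominus}f(\theta_i)\ge\sum_{i\le r^\ominus}\big(f(\mu_i)-\phi_i(\theta_i-\mu_i)\big)\ge\sum_{i\le r^\ominus}\big(f(\mu_i)-\phi_ie_i\big).
\]
Now consider the $r^\oplus$ indices with $\mu_i>1$, in order of decreasing $\mu_i$. We apply the proof of \eqref{eq:partial} to $cI-A$ and the points $c-\mu_i$, where $c>\lambda_{\max}(A)$, and use the weights $f'(\mu_i)$. This gives the corresponding bound for the $r^\oplus$ largest Ritz values. As $r^\ominus+r^\oplus\le r\le d$, no Ritz value is used twice. Adding the two bounds and using $f\ge0$ completes the proof.
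\end{proof}

\section{A determinant bound for block residuals}\label{sec:block}

Let $\K_q(B,Z)=\range[Z,BZ,\dots,B^{q-1}Z]$. In part (a) below, the divergence is divided by the product of the depth and the block size. This expresses that every column of the block helps to remove outliers.

\begin{proposition}\label{prop:block}
Let $B\in\Hpp{m}$, $Z\in\F^{m\times p}$ and $q\ge1$. Let $R$ be obtained by projecting the columns of $Z$ orthogonally onto the orthogonal complement of $B\K_q(B,Z)$. Then
\begin{equation}\label{eq:det}
\det(R^*R)^{1/p}\le\rho\,\det(Z^*Z)^{1/p}
\end{equation}
for each of the following values of $\rho$:
\begin{enumerate}
\item[\textup{(a)}] $\rho=\big(\exp\big(\tr f(B)/(pq)\big)-1\big)^q$;
\item[\textup{(b)}] $\rho=4\exp(-4q\sqrt{a_1/a_2})$, if the spectrum of $B$ lies in $[a_1,a_2]$ with $0<a_1<a_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
If the columns of $Z-\tilde R$ lie in $B\K_q(B,Z)$, then $R$ is also the projection of $\tilde R$, and so $R^*R\preceq\tilde R^*\tilde R$. For (b), take $\tilde R=\pi(B)Z$, where $\pi$ is the Chebyshev polynomial of degree $q$ for $[a_1,a_2]$, scaled so that $\pi(0)=1$. It satisfies $|\pi|\le2\exp(-2q\sqrt{a_1/a_2})$ on that interval \cite{Greenbaum}.

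For (a), suppose first that $\sum_{j=0}^qB^jZc_j=0$ for vectors $c_j$ that are not all zero. Let $j_0$ be the first index with $c_{j_0}\ne0$. Multiplication by $B^{-j_0}$ shows that $Zc_{j_0}\in B\K_q(B,Z)$. Hence $Rc_{j_0}=0$, and \eqref{eq:det} is trivial.

Otherwise there is a matrix $U=[U_0,\dots,U_q]$ with orthonormal columns, in blocks of size $p$, whose first $j$ blocks span $\K_j(B,Z)$ for each $j\le q+1$. The matrix $U^*BU$ is block tridiagonal. Its Cholesky factor $L$ is therefore block lower bidiagonal, with invertible diagonal blocks $C_0,\dots,C_q$. Write the block below $C_{j-1}$ as $\Gamma_jC_{j-1}$, for $j=1,\dots,q$.

Let $\hat L$ consist of the first $q$ block columns of $L$, and let $L_0$ be the leading square part of $\hat L$. Then $B[U_0,\dots,U_{q-1}]=U\hat LL_0^*$, so $B\K_q(B,Z)=\range(U\hat L)$. This space thus contains the columns of $U_{j-1}+U_j\Gamma_j$ for $j=1,\dots,q$. Since $Z=U_0U_0^*Z$, we may take
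\[
\tilde R=(-1)^qU_q\Gamma_q\cdots\Gamma_1U_0^*Z .
\]
It follows that \eqref{eq:det} holds with $\rho=\sigma^q$, where $\sigma$ is the geometric mean of the $pq$ eigenvalues of $\Gamma_1^*\Gamma_1,\dots,\Gamma_q^*\Gamma_q$.

To bound $\sigma$, put $M_j=C_{j-1}^*(I+\Gamma_j^*\Gamma_j)C_{j-1}$. Expanding $\|L\|_F^2-\log|\det L|^2-p(q+1)$ by block columns, and using \eqref{eq:compress}, we find
\[
\tr f(B)\ge\tr f(LL^*)=\tr f(C_q^*C_q)+\sum_{j=1}^q\Big(\tr f(M_j)+\log\det(I+\Gamma_j^*\Gamma_j)\Big).
\]
We discard the non-negative terms that involve $f$ on the right. Convexity of $s\mapsto\log(1+e^s)$ then gives $pq\log(1+\sigma)\le\tr f(B)$, which proves (a).
\end{proof}

\section{A preconditioner from a block Krylov space}\label{sec:precond}

A \emph{Gaussian} matrix will have independent standard normal entries over $\F$, with $\E|g|^2=1$. Given a block size $k\ge r+3$ and an integer $q\ge1$, we draw a Gaussian matrix $\Omega\in\F^{n\times k}$ and form
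\begin{equation}\label{eq:precond}
\K=\K_{q+2}(A,\Omega),\qquad P_\K=Q(I+W_\K)Q^* .
\end{equation}
Almost surely $\dim\K\ge r$. The block Lanczos process produces a basis of $\K$ and the compression $T$ from $\dim\K\le\min\{n,k(q+2)\}$ products with $A$. The Ritz values decide how the rank is divided between the two ends of the spectrum. Throughout this section, $A\succeq\kappa^{-1}I$ with $\kappa\ge1$, and
\[
p=k-r+1\ge4 .
\]

\subsection{The spectrum seen from one eigenvalue}

Fix $t>0$ and an index $i\in\I$ with $f(\lambda_i)>t$, and write $\lambda=\lambda_i$. Let $\mu$ be the point between $\lambda$ and $1$ at which $f(\mu)=f(\lambda)-t$. We use the affine map that sends $\lambda$ to $0$ and fixes $1$:
\[
x_j=\frac{\lambda_j-\lambda}{1-\lambda},\qquad \delta=\frac{\mu-\lambda}{1-\lambda}\in(0,1),\qquad
\J=\{j\notin\I:\ x_j>\delta\},\qquad B=\diag(x_j)_{j\in\J}.
\]
We also put
\[
w=\frac{(1-\lambda)^2}{\lambda},\qquad\omega=\min\{\lambda,1\},\qquad\Lambda=\log\frac e\omega .
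\]
By convexity, $t\le f'(\lambda)(\lambda-\mu)$ and $|f'(\mu)|\le|f'(\lambda)|$. In the new variables these give
\begin{equation}\label{eq:weights}
t\le w\delta,\qquad\big[f'(\mu)(\mu-\lambda_j)\big]_+\le w\,[x_j-\delta]_+ .
\end{equation}

\begin{lemma}\label{lem:scalar}
The spectrum of $B$ lies in $[\delta,4\Lambda]$, and
\begin{gather}
w\sum_{j\in\J}x_j(1-x_j)^2\le48\kappa^2\Delta,\label{eq:mass}\\
\tr f(B)\le\frac{4\Delta}{t}\min\Big\{1,\frac{\delta}{\omega\Lambda}\Big\}\log\frac{e}{\min\{\delta,\omega\}}.\label{eq:trfB}
\end{gather}
\end{lemma}

\begin{proof}
By Taylor's formula, $f(x)=(1-x)^2h(x)$ with
\[
h(x)=\int_0^1\frac{(1-s)\,ds}{(1+s(x-1))^2}.
\]
This function is decreasing and $h(1)=1/2$. For $x\le1$ we have $h(x)=\sum_{l\ge0}(1-x)^l/(l+2)$, and for $x\ge1$ we have $\log x\le(x-1/x)/2$. Hence
\begin{equation}\label{eq:h}
\tfrac12+\tfrac13\log\tfrac1x\le h(x)\le\tfrac12+\log\tfrac1x\quad(x\le1),\qquad h(x)\ge\frac1{2\max\{1,x\}}\quad(x>0).
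\end{equation}
Let $j\in\J$, and abbreviate $x=x_j$ and $\xi=\lambda_j$. We use that $1-x=(1-\xi)/(1-\lambda)$, that $f(\xi)\le f(\lambda)$, and that the values $f(\xi)$ sum to at most $\Delta$.

\emph{The case $\lambda>1$.} Here $\omega=\Lambda=1$ and $\xi\le\lambda$. If $\xi\ge1$, then $x\le1$. If $\xi<1$, then $(1-\xi)^2/2\le f(\xi)\le f(\lambda)\le(\lambda-1)^2/2$, so $x\le2$. By \eqref{eq:h},
\[
w(1-x)^2=(1-\xi)^2/\lambda\le2f(\xi),
\]
and \eqref{eq:mass} follows. Also $h(x)\le h(\delta)\le\log(e/\delta)$, so $\tr f(B)\le2\Delta w^{-1}\log(e/\delta)$. Since $1/w\le\delta/t$, this implies \eqref{eq:trfB}.

\emph{The case $\lambda<1$.} Here $\omega=\lambda$ and $h(\lambda)\le\Lambda$. If $\xi\le1$, then $x\le1$. If $\xi>1$, then $x\ge\xi$ and
\[
\frac{x-2}{2}\le\frac{(1-x)^2}{2x}\le(1-x)^2h(\xi)=\frac{f(\xi)}{(1-\lambda)^2}\le h(\lambda)\le\Lambda .
\]
In either event $x$ and $\max\{1,\xi\}$ are at most $4\Lambda$. Consequently
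\[
wx(1-x)^2=x(1-\xi)^2/\lambda\le32\Lambda^2\kappa f(\xi).
\]
As $\Lambda^2\le(1+\log\kappa)^2\le3\kappa/2$, we obtain \eqref{eq:mass}.

Put $c=4\Lambda^{-1}\log(e/\min\{\delta,\lambda\})$, and note that $c\ge4$. We claim that $h(x)\le c\,h(\xi)$. If $\xi>1$, this follows from $x\ge\xi$. If $\xi\le1$, then $\xi\le\lambda+x$, and we apply \eqref{eq:h} in two subcases.
\begin{itemize}
\item If $x\ge\lambda$, then $x\ge\xi/2$, so $h(x)\le\frac12+\log2+\log(1/\xi)\le3h(\xi)$.
\item If $x<\lambda$, then $\xi\le2\lambda$, so $h(\xi)\ge\frac12-\frac13\log2+\frac13\log(1/\lambda)\ge\Lambda/4$, whereas $h(x)\le\log(e/\delta)$.
\end{itemize}
This proves the claim, and so $\tr f(B)\le c\Delta/(1-\lambda)^2$. Finally, $t<f(\lambda)$ and $t\le w\delta$ give $t/(1-\lambda)^2\le\min\{\Lambda,\delta/\lambda\}$. Together these yield \eqref{eq:trfB}.
\end{proof}

\subsection{A trial vector}

We keep the notation of the previous subsection.

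\begin{lemma}\label{lem:trial}
Let $\rho$ be either of the numbers in Proposition~\ref{prop:block} for the matrix $B$. Almost surely there is a vector $y\in\K$ with $v_i^*y=1$ and $v_{i'}^*y=0$ for $i'\in\I\setminus\{i\}$, and it can be chosen so that
\[
\E\sum_{j\notin\I}\big[f'(\mu)(\mu-\lambda_j)\big]_+|v_j^*y|^2\le\frac{432\,\rho\,\kappa^2\Delta}{p}.
\]
\end{lemma}

\begin{proof}
The rows $v_j^*\Omega$ are independent and Gaussian. Choose $J\in\F^{k\times p}$ with orthonormal columns, as a function of the $r-1$ rows indexed by $\I\setminus\{i\}$, so that these rows annihilate $J$. Then $g^*=v_i^*\Omega J$ and the matrix $G$ with rows $v_j^*\Omega J$, $j\in\J$, are independent and Gaussian.

Apply Proposition~\ref{prop:block} to $B$ and $Z=B^{1/2}(I-B)G$. The residual has the form $R=\sum_{l=0}^qB^lZP_l$, where $P_0=I$ and the $p\times p$ matrices $P_l$ depend only on $G$. (If $\J$ is empty, take $P_l=0$ for $l\geq1$ and $R=0$.) Let $c\in\F^p$ minimise $\|Rc\|$ subject to $g^*c=1$, and set
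\[
y=(I-X)\sum_{l=0}^qX^l\,\Omega JP_lc,\qquad X=\frac{A-\lambda I}{1-\lambda}.
\]
Then $y\in\K$. Since $Xv_i=0$, we have $v_i^*y=g^*c=1$, and the other components indexed by $\I$ vanish by the choice of $J$. Furthermore $\sum_{j\in\J}x_j|v_j^*y|^2=\|Rc\|^2$. By \eqref{eq:weights}, the sum in the statement is therefore at most $w\|Rc\|^2$.

Condition on $G$. If $R^*R$ is singular, then $Rc=0$ almost surely. Otherwise $\|Rc\|^2=1/(g^*(R^*R)^{-1}g)$. Let $g_1,\dots,g_p$ be the coordinates of $g$ in an orthonormal eigenbasis of $R^*R$; they are again independent and Gaussian. The arithmetic-geometric mean inequality gives
\[
\|Rc\|^2\le\frac1p\det(R^*R)^{1/p}\prod_{l=1}^p|g_l|^{-2/p}.
\]
Since $p\ge4$, the expectation of the product is $(\E|g_1|^{-2/p})^p\le(\E|g_1|^{-1/2})^4$. The latter equals $\Gamma(1/4)^4/(2\pi^2)$ over $\mathbb R$ and $\Gamma(3/4)^4$ over $\mathbb C$, and both numbers are below $9$. By \eqref{eq:det} and $\det(Z^*Z)^{1/p}\le\|Z\|_F^2/p$,
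\[
\E\|Rc\|^2\le\frac{9\rho}{p^2}\,\E\|Z\|_F^2=\frac{9\rho}{p}\sum_{j\in\J}x_j(1-x_j)^2 .
\]
The result now follows from \eqref{eq:mass}.
\end{proof}

\subsection{Near-optimality of the preconditioner}

We can now give the main result.

\begin{theorem}\label{thm:upper}
Let $A\succeq\kappa^{-1}I$ with $\kappa\ge1$, and let $0<\eps\le1$ and $k\ge r+3$. Put $\tau=\max\{1,r/(\eps(k-r+1))\}$ and suppose that
\begin{equation}\label{eq:depth}
q\ge\min\big\{27\,\tau\log(e\kappa),\ \ 45\,(\kappa\tau)^{1/3}\log(e\kappa\tau)\big\}.
\end{equation}
Then the preconditioner \eqref{eq:precond} satisfies
\[
\E\,\D(S,P_\K)\le(1+\eps)\min_{W\in\Wr}\D\big(S,Q(I+W)Q^*\big).
\]
\end{theorem}

\begin{proof}
If $\Delta=0$, then $\rank\tilde E\le r$, and almost surely $\range\tilde E=\range(\tilde E\Omega)\subseteq\K$. The claim then follows from Theorem~\ref{thm:subspace}. Assume that $\Delta>0$, and set
\[
t=\frac{\eps\Delta}{2r},\qquad M=\log(e\kappa\tau).
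\]
For $i\in\I$ with $f(\lambda_i)\le t$, take $\mu_i=1$. For the other $i\in\I$, take $\mu_i$ and $y_i$ to be the point $\mu$ and the vector $y$ constructed above. We will show that for each of the latter indices, Proposition~\ref{prop:block} provides a value
\begin{equation}\label{eq:goal}
\rho\le4e^{-10M}.
\end{equation}
This is sufficient. Indeed, $4e^{-10M}\le1/(864\,\tau\kappa^2)$ and $\tau p\ge r/\eps$, so the bound in Lemma~\ref{lem:trial} is at most $t$. Since also $f(\lambda_i)-f(\mu_i)\le t$ for every $i\in\I$, Lemma~\ref{lem:ritz} gives
\[
\E\big(\Phi_r(A)-\Phi_r(T)\big)\le2rt=\eps\Delta ,
\]
and \eqref{eq:excess} finishes the proof.

We turn to \eqref{eq:goal}. As $\Delta/t\le2\tau p$, inequality \eqref{eq:trfB} implies
\begin{equation}\label{eq:trfB2}
\frac{\tr f(B)}{p}\le8\tau\min\Big\{1,\frac\delta{\omega\Lambda}\Big\}\log\frac e{\min\{\delta,\omega\}}.
\end{equation}
If this quantity is at most $0.3\,q$, then Proposition~\ref{prop:block}(a) gives $\rho\le(e^{0.3}-1)^q\le e^{-q}$.

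\emph{Suppose that $q\ge27\tau\log(e\kappa)$.} If $\delta\ge\omega$, the right-hand side of \eqref{eq:trfB2} is at most $8\tau\Lambda$. If $s=\delta/\omega<1$, it is at most
\[
8\tau\,\frac s\Lambda\Big(\Lambda+\log\frac1s\Big)\le8\tau s\log\frac es\le8\tau .
\]
In both cases it is at most $8\tau\log(e\kappa)\le0.3\,q$. Since $\tau\ge1+\log\tau$, we have $q\ge27M$, and \eqref{eq:goal} holds.

\emph{Suppose that $q\ge45(\kappa\tau)^{1/3}M$.} Put $\delta_0=\Lambda(\kappa\tau)^{-2/3}$. If $\delta\ge\delta_0$, then Proposition~\ref{prop:block}(b) on the interval $[\delta,4\Lambda]$ gives
\[
\rho\le4\exp\big(-2q(\kappa\tau)^{-1/3}\big)\le4e^{-90M}.
\]
If $\delta<\delta_0$, we use $1/\omega\le\kappa$ and $\min\{\delta,\omega\}\ge\delta/\kappa$ in \eqref{eq:trfB2}. The function $s\log(e\kappa/s)$ increases on $(0,\kappa]$, and $\delta_0\le\Lambda\le\kappa$. Hence
\[
\frac{\tr f(B)}p\le\frac{8\tau\kappa}{\Lambda}\,\delta_0\log\frac{e\kappa}{\delta_0}\le\frac{40}3(\kappa\tau)^{1/3}M\le0.3\,q ,
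\]
and so $\rho\le e^{-q}\le e^{-45M}$. This proves \eqref{eq:goal} in all cases.
\end{proof}

\begin{remark}\label{rem:cost}
The block size $k=2r+2$ gives $\tau\le1/\eps$, and hence the number of products stated in the introduction. With this choice, $\kappa$ and $\eps$ are needed only to decide when to stop. The block size $k=r+3+\lceil r/\eps\rceil$ gives $\tau=1$. Then $O(\log(e\kappa))$ block products suffice, for a total of $O(r\eps^{-1}\log(e\kappa))$ products. The remaining work is an orthogonalisation and an eigendecomposition of order $\dim\K$. Once $W_\K$ is formed, it takes $O(nr)$ storage, as the exact truncation does.
\end{remark}

The theorem carries over to the rescaled problem of \cite{BA2}. For a matrix $X$ with positive eigenvalues, Kaporin's condition number is $K(X)=(n^{-1}\tr X)^n/\det X$.

\begin{corollary}
Let $\kappa\ge\lambda_{\max}(A)/\lambda_{\min}(A)$, and choose $k$ and $q$ as in Theorem~\ref{thm:upper}. If $\tr A$ is known, then the Ritz pairs of $\K$ determine a matrix $W\in\Wr$ with
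\[
\E\log K\big((I+W)^{-1}A\big)\le(1+\eps)\min_{W'\in\Wr}\log K\big((I+W')^{-1}A\big).
\]
\end{corollary}

\begin{proof}
Differentiation shows that $\log K((I+W)^{-1}A)=\min_{\alpha>0}\D(A/\alpha,I+W)$. By Theorem~\ref{thm:subspace}, the joint minimum over $\alpha$ and $W$ is the least value of $\sum f(\lambda_j/\alpha)$ over $\alpha$ and over sets of $n-r$ indices. It is attained at a mean $\alpha_\star$ of $n-r$ eigenvalues, so $A/\alpha_\star\succeq\kappa^{-1}I$. The space $\K$ is unchanged when $A$ is scaled. By Theorem~\ref{thm:upper} for $A/\alpha_\star$, it therefore suffices to minimise jointly over $\alpha$ and those $W$ with range in $\K$.

For any $\alpha$, Definition~\ref{def:trunc} selects the $l$ smallest and the $r-l$ largest Ritz values, for some $l\in\{0,\dots,r\}$. For a given $l$, with sums taken over the selected values, the best scaling is $\alpha=(\tr A-\sum\theta_j)/(n-r)$. The divergence is then $(n-r)\log\alpha+\sum\log\theta_j-\log\det A$. The last term does not depend on $l$, so the $r+1$ candidates can be compared. The best one gives $W=\sum(\theta_j/\alpha-1)z_jz_j^*$.
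\end{proof}

\section{Lower bounds}\label{sec:lower}

An \emph{algorithm with $N$ products} knows $n$, $r$, $\eps$ and $\kappa$, and may use randomness and unlimited computation. It chooses $N$ vectors one at a time, each as a measurable function of the earlier answers, receives their products with $A$, and returns some $W\in\Wr$. We may assume that it does so on every input. Its requirements will concern only the class
\[
\mathcal A_\kappa=\{A\in\mathbb H^n:\ \kappa^{-1}I\preceq A\preceq I\},\qquad\kappa\ge2 .
\]
For a random input, we condition on the randomness of the algorithm and treat it as deterministic. By orthogonalising its queries, and replacing redundant ones, we may take them to be orthonormal.

\subsection{A hard family of matrices}

We call $XX^*$ a \emph{Wishart $(m,d)$ matrix} if $X\in\F^{m\times d}$ is Gaussian. Part (a) below is the argument of \cite{BHSW}; for part (b), compare \cite{Zhang,Wu}.

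\begin{lemma}\label{lem:wishart}
Let $Y$ be Wishart $(m,d)$ with $d<m$. Let $u_1,u_2,\dots$ be orthonormal vectors, where $u_{l+1}$ is a function of $Yu_1,\dots,Yu_l$. Let $0\le l<d$.
\begin{enumerate}
\item[\textup{(a)}] We have $Y=Y_l'+Y_l$, where $Y_l'\succeq0$ is determined by the first $l$ products and $Y_l$ annihilates $u_1,\dots,u_l$. Conditionally on these products, $Y_l$ is Wishart $(m-l,d-l)$ on $\{u_1,\dots,u_l\}^\perp$.
\item[\textup{(b)}] The orthogonal projector $\Pi_Y$ onto $\ker Y$ satisfies $\E\|\Pi_Yu_{l+1}\|^2\le(m-d)/(m-l)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is trivial for $l=0$. Given the first $l$ products, the vector $u=u_{l+1}$ is fixed, and observing $Yu$ is the same as observing $Y_lu$. Write $Y_l=XX^*$ with $X$ Gaussian, and put $g=X^*u$. Then
\[
Y_l=\frac{(Y_lu)(Y_lu)^*}{u^*Y_lu}+X\Big(I-\frac{gg^*}{\|g\|^2}\Big)X^* .
\]
The second term annihilates $u$. Given $g$, it is independent of $Xg=Y_lu$ and is Wishart $(m-l-1,d-l-1)$ on the remaining directions. This law does not depend on $g$, which completes the induction.

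For (b), note that $0\preceq Y_l\preceq Y$, so $\ker Y\subseteq\ker Y_l$. The latter is the sum of the span of $u_1,\dots,u_l$ and a uniformly distributed subspace of dimension $m-d$ in its orthogonal complement. This complement has dimension $m-l$ and contains $u_{l+1}$.
\end{proof}

Let $r<m\le n$, let $X\in\F^{m\times(m-r)}$ be Gaussian, and put
\begin{equation}\label{eq:hard}
Y=XX^*,\qquad A=\diag\Big(\kappa^{-1}I_m+\frac{Y}{36m},\ I_{n-m}\Big),\qquad\eta=2\cdot10^{-6}\,\frac{r^2}{m^2}.
\end{equation}
Almost surely the smallest eigenvalue of $A$ is $\kappa^{-1}$, with multiplicity $r$. Let $\Pi$ be the spectral projector of $A$ for the interval $[\kappa^{-1},\kappa^{-1}+\eta]$.

\begin{lemma}\label{lem:hard}
Let $m\ge200(N+r)$. Run an algorithm with $N$ products on \eqref{eq:hard}. From its output $W$, choose $V\in\F^{n\times r}$ with orthonormal columns and $\range W\subseteq\range V$. With probability at least $4/5$, all of the following hold:
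\begin{enumerate}
\item[\textup{(a)}] $A\in\mathcal A_\kappa$;
\item[\textup{(b)}] $\tr(X^*X)^{-1}\le1600\,m/r$;
\item[\textup{(c)}] $\tr f(X^*X/(36m))\le120\,m$;
\item[\textup{(d)}] every orthonormal basis of $\range V$ has at least $r/2$ members $z$ with $\|\Pi z\|^2\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We exclude four events, each of probability at most $1/20$.

(a) A real Gaussian matrix with at most $m$ rows and columns has norm larger than $2\sqrt m+s$ with probability at most $e^{-s^2/2}$ \cite[Theorem II.13]{DS}. Take $s=\sqrt m$, and treat real and imaginary parts separately if $\F=\mathbb C$. This gives $\|Y\|\le18m$, and hence (a), outside an event of probability $2e^{-m/2}<1/20$.

(b) Let $\chi_j$ denote the norm of a Gaussian vector in $\F^j$. We have
\begin{equation}\label{eq:chi}
\E\chi_j^{-1}\le\sqrt{2/(j-1)},\qquad j\ge2 .
\end{equation}
Indeed, $\E\chi_j^{-2}$ equals $1/(j-1)$ over $\mathbb C$ and $1/(j-2)$ over $\mathbb R$ when $j\ge3$, while $\E\chi_2^{-1}=\sqrt{\pi/2}$ over $\mathbb R$.

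Let $g\in\F^{m-r}$ be Gaussian and independent of $X$. For fixed $C\succeq0$, concavity of the square root gives $\E(g^*Cg)^{1/2}\ge(\tr C)^{1/2}\,\E|g_1|\ge(2\tr C/\pi)^{1/2}$. A diagonal entry of $(X^*X)^{-1}$ is the inverse squared distance from one column of $X$ to the span of the others, so it is distributed as $\chi_{r+1}^{-2}$. By rotational invariance,
\[
\E\big(\tr(X^*X)^{-1}\big)^{1/2}\le\sqrt{\pi/2}\;\E\|g\|\;\E\chi_{r+1}^{-1}\le2\sqrt{m/r}.
\]
Markov's inequality gives (b).

(c) Gram--Schmidt orthogonalisation shows that $\det(X^*X)$ is a product of variables distributed as $\chi_j^2$, $j=r+1,\dots,m$. By \eqref{eq:chi} and Jensen's inequality, $\E\log\chi_j^2\ge\log((j-1)/2)$. Using $m!\ge(m/e)^m$, we get
\[
\E\tr f\Big(\frac{X^*X}{36m}\Big)\le\frac m{36}+\sum_{j=1}^m\log\frac{72m}{j}\le\frac m{36}+m\log(72e)\le6m .
\]
Since $f\ge0$, Markov's inequality gives (c).

(d) A product with $A$ can be simulated by one product with $Y$. Append the first $m$ coordinates of the columns of $V$ to the queries, and orthonormalise to obtain $u_1,\dots,u_{N+r}\in\F^m$. Extend $\Pi_Y$ by zero to $\F^n$. As $\range V\subseteq\operatorname{span}\{u_l\}\oplus\F^{n-m}$, Lemma~\ref{lem:wishart}(b) gives
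\[
\E\tr(V^*\Pi_YV)\le\sum_{l=1}^{N+r}\E\|\Pi_Yu_l\|^2\le\frac{r(N+r)}{m-N-r}\le\frac r{199}.
\]
Thus $\tr(V^*\Pi_YV)\le r/8$ outside an event of probability $8/199<1/20$. The rank of $\Pi-\Pi_Y$ is the number of eigenvalues of $X^*X$ that are at most $36m\eta$. Under (b), this is at most $36m\eta\cdot1600\,m/r\le r/8$. Hence $\tr(V^*\Pi V)\le r/4$, which implies (d).
\end{proof}

\subsection{The cost of a near-optimal truncation}

\begin{theorem}\label{thm:lower}
Let $1\le r<n$, $0<\eps\le1$ and $\kappa\ge2$. Suppose that, for every $A\in\mathcal A_\kappa$, an algorithm with $N$ products achieves $\D(A,I+W)\le(1+\eps)\Delta$ with probability at least $2/3$. Then, with $\Psi$ as in \eqref{eq:Psi},
\[
N\ge10^{-6}\min\{n,r\Psi\}.
\]
\end{theorem}

\begin{proof}
We first show that $N\ge r$. Let $A=I-Y$, where $Y$ is Wishart $(n,r)$. With positive probability $A\in\mathcal A_\kappa$. In that event $\Delta=0$, so success means $W=-Y$. If $N<r$, then by Lemma~\ref{lem:wishart}(a) the conditional law of $Y$ has no atoms, and $W=-Y$ has probability zero. This is a contradiction.

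Now put $m_0=\min\{n,10^{-3}r\Psi\}$ and $m=\lfloor m_0\rfloor$, and suppose that $m\ge200(N+r)$. We show that the algorithm fails on \eqref{eq:hard} whenever (a)--(d) of Lemma~\ref{lem:hard} hold. Since $f$ decreases on $(0,1]$, parts (a) and (c) give
\[
\Phi_r(A)=rf(\kappa^{-1}),\qquad\Delta\le120\,m .
\]
The eigenvalues of $V^*AV$ lie in $[\kappa^{-1},1]$. By (d), applied to the Ritz vectors, at least $r/2$ of them are at least $\kappa^{-1}+\eta/2$. This number is below $3/4$, and $-f'(x)\ge1/(4x)$ for $x\le3/4$. It follows from \eqref{eq:pyth} that
\[
\D(A,I+W)-\Delta\ge\frac r2\Big(f(\kappa^{-1})-f(\kappa^{-1}+\eta/2)\Big)\ge\frac r8\log\Big(1+\frac{\kappa\eta}2\Big).
\]
With $\zeta=(\kappa\eps^2)^{1/3}$, the choice of $m$ gives
\[
\frac{\kappa\eta}2\ge\frac{\kappa}{\Psi^2}=\frac{\zeta^3}{\log^2(1+\zeta)}\ge\zeta .
\]
The excess is therefore at least $r\eps\Psi/8\ge125\,\eps m>\eps\Delta$.

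So the probability that $A\in\mathcal A_\kappa$ and the algorithm succeeds is at most $1/5$. By hypothesis it is at least $\frac23\cdot\frac45$, a contradiction. We conclude that $200(N+r)\ge m+1>m_0$. Since $N\ge r$, this gives $N>m_0/400$.
\end{proof}

\begin{corollary}
Let $1\le r<n$, $0<\eps\le1$ and $\kappa\ge2$. Let $N_\star$ be the least number of products with which $\D(A,I+W)\le(1+\eps)\Delta$ can be achieved with probability $2/3$ for every $A\succeq\kappa^{-1}I$. There are absolute constants $c,C>0$ such that
\[
c\min\{n,r\Psi\}\le N_\star\le C\min\{n,r\Psi\log(2/\eps)\}.
\]
If $\kappa\ge\eps^{-3}$, then
\[
c\min\{n,r\eps^{-1}\log\kappa\}\le N_\star\le C\min\{n,r\eps^{-1}\log\kappa\}.
\]
\end{corollary}

\begin{proof}
The excess over $\Delta$ is non-negative. By Markov's inequality, Theorem~\ref{thm:upper} with $\eps/3$ and $k=2r+2$ thus gives an admissible algorithm. It remains to compare \eqref{eq:depth} with Theorem~\ref{thm:lower}.
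\begin{itemize}
\item If $\kappa\ge\eps^{-3}$, then $\kappa\eps^2\ge\kappa^{1/3}$, so $\Psi\ge(9\eps)^{-1}\log\kappa$. We use the first term of \eqref{eq:depth}.
\item If $\eps^{-2}\le\kappa<\eps^{-3}$, then $\Psi\ge\eps^{-1}\log2$ and $\log(e\kappa)=O(\log(2/\eps))$. We again use the first term.
\item If $\kappa<\eps^{-2}$, then $\Psi\ge(\kappa/\eps)^{1/3}\log2$ and $\log(3e\kappa/\eps)=O(\log(2/\eps))$. We use the second term.\qedhere
\end{itemize}
\end{proof}

Letting $\eps\to0$ shows that the exact minimiser of \cite{BA} needs $\Omega(n)$ products in the worst case, even for $r=1$ and $\kappa=2$.

\subsection{On the reverse divergence}

The reverse BLD truncation of \cite{BA} attains $\Delta'=\min_{W\in\Wr}\D(I+W,A)$. No analogue of the logarithmic bound holds for it.

\begin{theorem}\label{thm:reverse}
Let $1\le r<n$ and $\kappa\ge2$. Suppose that, for every $A\in\mathcal A_\kappa$, an algorithm with $N$ products achieves $\D(I+W,A)\le2\Delta'$ with probability at least $2/3$. Then
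\[
N\ge10^{-6}\min\{n,r\sqrt\kappa\}.
\]
\end{theorem}

\begin{proof}
We follow the proof of Theorem~\ref{thm:lower} with $m_0=\min\{n,10^{-3}r\sqrt\kappa\}$ and $m=\lfloor m_0\rfloor$. The argument for $N\ge r$ is unchanged. It suffices to show that, if $m\ge200(N+r)$, the algorithm fails under (a)--(d) of Lemma~\ref{lem:hard}. Note that in this case $\kappa\eta\ge2$ and $\kappa\ge10^{10}$.

We have $\D(I+W,A)=\D(A^{-1},(I+W)^{-1})$. The map $W\mapsto(I+W)^{-1}-I$ is a bijection of $\Wr$ that preserves ranges. So Theorem~\ref{thm:subspace} and \eqref{eq:pyth} apply with $A^{-1}$ in place of $A$. Since $f$ is increasing with $f(x)\le x$ on $[1,\infty)$, we get $\Phi_r(A^{-1})=rf(\kappa)$ and, from (b),
\[
\Delta'\le36m\tr(X^*X)^{-1}\le57600\,m^2/r\le0.06\,r\kappa .
\]
The eigenvalues of $V^*A^{-1}V$ lie in $[1,\kappa]$. By (d), at least $r/2$ of them are at most
\[
\frac\kappa2+\frac{\kappa}{2(1+\kappa\eta)}\le\frac{2\kappa}3 .
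\]
Hence
\[
\D(I+W,A)-\Delta'\ge\frac r2\big(f(\kappa)-f(2\kappa/3)\big)=\frac r2\Big(\frac\kappa3-\log\frac32\Big)\ge\frac{r\kappa}8>\Delta'.\qedhere
\]
\end{proof}

\section{Summary \& outlook}\label{sec:summary}

The optimality of the BLD truncation survives, up to a factor $1+\eps$ in expectation, when the eigendecomposition of $A\succeq\kappa^{-1}I$ is replaced by one run of block Lanczos with $O(r\eps^{-1}\log\kappa)$ products. For $\kappa\ge\eps^{-3}$, no method based on products can improve on the worst-case cost by more than a constant factor. The direction of the divergence is essential to this conclusion.\\

Several questions remain. For $\kappa<\eps^{-3}$ our bounds may differ by a factor $\log(2/\eps)$, and for the reverse divergence we have proved only a lower bound. The lower bounds say nothing about algorithms that read the entries of $S$. The analysis assumes exact arithmetic, and we have not tried to optimise the constants. A finite-precision analysis, and a numerical comparison with the heuristic of \cite{BA}, would be needed to judge the method in practice.

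\end{document}
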